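\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Koop}{\mathcal{K}^t}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}

\title{One Identity for the Sampling Error of\\ Extended Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a stochastic differential equation through its Koopman operator relies on that operator being recoverable from noisy data. Riseth and Taylor-King showed that the data matrix of extended dynamic mode decomposition (EDMD) is unbiased with mean-square error $\mathcal{O}(T^{-1})$ for $T$ samples, and hence that the EDMD matrix has expected error $\mathcal{O}(T^{-1/2})$. We prove these results, with the same constants, from one identity for the squared error shifted by a constant matrix. The proof conditions once, on a non-negative quantity. It needs no covariances between samples, no martingale theorem, and no second conditioning argument for the bias. The ingredients are classical, and the gain lies in having fewer steps. Because the identity is exact, it also gives a necessary and sufficient condition for the mean-square bound.
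\end{abstract}

\section{Introduction}

Many systems in the physical and life sciences are modelled by stochastic differential equations (SDEs) and observed only at discrete times. Each observation is one outcome of a random experiment, whereas the model is most conveniently described by the way it propagates averages. This description is given by the Koopman operator~\cite{koopman}.

Extended dynamic mode decomposition (EDMD)~\cite{wkr} estimates the Koopman operator by least squares on finitely many basis functions; see Korda and Mezi\'c~\cite{korda} for its large-data limit. Riseth and Taylor-King~\cite{rtk} proposed choosing the parameters of an SDE so that its Koopman matrix matches the EDMD matrix. Their main theoretical result~\cite[Proposition~2.6 and Corollary~2.7]{rtk} bounds the error made by using single outcomes in place of averages. It applies both to independent samples and to one trajectory, which need not be ergodic.

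Later work has mostly compared EDMD with its infinite-data limit, which also requires control of the distribution of the inputs. N\"uske \emph{et al.}~\cite{nuske} gave finite-data bounds, and Philipp \emph{et al.}~\cite{philipp} gave exact variance formulae for independent and stationary sampling. For the error considered in~\cite{rtk}, the shortest argument we know is the standard martingale one: the error is a sum of martingale differences, and these are centred and pairwise orthogonal~\cite[Ch.~12]{williams}. The proof in~\cite{rtk} carries this out entry by entry. The same structure underlies martingale estimating functions for diffusions~\cite{bibby}, and the recent Koopman learning bounds of Kachaiev \emph{et al.}~\cite{kachaiev}.

Our proof adds an arbitrary constant matrix to the error, takes the squared norm, and integrates out the observations one at a time. Setting the constant to zero gives the mean-square error, and varying it gives the mean. The one-step formula is the bias--variance decomposition, stated for Koopman operators by Colbrook \emph{et al.}~\cite[Proposition~2]{colbrook}. Iterating a one-step estimate is a standard way of proving martingale inequalities~\cite{pinelis,zk}. We claim neither device as new. No result from these works is assumed below.

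The statements and their proofs are in Section~\ref{sec:main}. Section~\ref{sec:examples} tests the constant and the hypothesis on an example, Section~\ref{sec:variations} gives two variations, and Section~\ref{sec:discussion} compares the argument with the earlier ones.

\section{Koopman matrices of SDEs}\label{sec:main}

Consider an autonomous SDE
\begin{equation}
  \dd X_t=a(X_t)\,\dd t+b(X_t)\,\dd W_t
\end{equation}
whose solutions form a Markov process on a state space $\mathcal{M}$. We write $X_t^x$ for the solution started at $x$, and $\E_W$ for the average over the Brownian path. The time step $t>0$ is fixed throughout.

\subsection{The Koopman Operator}

\begin{definition}
For a measurable $f:\mathcal{M}\to\R$ with $\E_W|f(X_t^x)|<\infty$ for each $x$, the \emph{Koopman operator} is defined by $\Koop f(x)=\E_W[f(X_t^x)]$.
\end{definition}

Fix basis functions $\psi_1,\dots,\psi_N$ of this kind, and put $\bpsi=[\psi_1,\dots,\psi_N]^\intercal$. Define
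\begin{equation}\label{eq:v}
  \sigma_i^2(x)=\Var_W[\psi_i(X_t^x)],\qquad
  v(x)=\sum_{i,j=1}^N\psi_j(x)^2\sigma_i^2(x).
\end{equation}
These take values in $[0,\infty]$, with the convention $0\cdot\infty=0$. The Frobenius norm and inner product of matrices are denoted by $\fro{\cdot}$ and $\langle\cdot,\cdot\rangle$.

\subsection{Extended Dynamic Mode Decomposition}

The data are pairs $(x_k,y_k)$, $k=1,\dots,T$, produced in one of two ways. In \emph{independent sampling}, the $x_k$ are i.i.d.\ with law $\mu$, and $y_k$ is obtained by running the SDE from $x_k$ for time $t$ with fresh noise. In \emph{trajectory sampling}, $x_1$ is given and $y_k=x_{k+1}$ is the next state of the Markov chain with time step $t$. By construction, both schemes have the following property.
\begin{equation}\tag{S}\label{eq:S}
  \text{Given $x_1,y_1,\dots,x_{k-1},y_{k-1},x_k$, the output $y_k$ has the law of $X_t^{x_k}$.}
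\end{equation}

With $\mu_T$ the empirical measure of the inputs, set
\begin{equation}
  M_{\mu_T}=\frac1T\sum_{k=1}^T\bpsi(x_k)\bpsi(x_k)^\intercal,\quad
  K_{\mu_T}=\frac1T\sum_{k=1}^T\Koop\bpsi(x_k)\bpsi(x_k)^\intercal,\quad
  \hat K_T=\frac1T\sum_{k=1}^T\bpsi(y_k)\bpsi(x_k)^\intercal.
\end{equation}

\begin{definition}
When the mass matrix $M_{\mu_T}$ is invertible, the \emph{EDMD matrix} and the \emph{projected Koopman matrix} are
\begin{equation}\label{eq:A}
  \hat A_T=\hat K_TM_{\mu_T}^{-1},\qquad A_{\mu_T}=K_{\mu_T}M_{\mu_T}^{-1}.
\end{equation}
\end{definition}

By the normal equations, these matrices minimise $\sum_k\lVert A\bpsi(x_k)-u_k\rVert_2^2$ over $A$, for $u_k=\bpsi(y_k)$ and $u_k=\Koop\bpsi(x_k)$ respectively.

\subsection{Distance between Koopman and EDMD matrices}

The hypothesis is~\cite[Assumption~2.5]{rtk}, written in one line for both sampling schemes. The variance in it is that of one step from $x_k$, which is how the assumption is applied in~\cite[Eq.~(33)]{rtk}.

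\begin{assumption}\label{ass}
There is a $\tilde\gamma>0$ such that $\E[\psi_j(x_k)^2\sigma_i^2(x_k)]\le\tilde\gamma$ for all $i$, $j$ and $k$.
\end{assumption}

\begin{proposition}\label{prop}
Let the data satisfy~\eqref{eq:S}, and put $\Delta=\hat K_T-K_{\mu_T}$. For every constant matrix $B\in\R^{N\times N}$,
\begin{equation}\label{eq:identity}
  \E\fro{B+\Delta}^2=\fro{B}^2+\frac1{T^2}\sum_{k=1}^T\E\,v(x_k),
\end{equation}
as an equality in $[0,\infty]$. In particular, under Assumption~\ref{ass} and with $\gamma=N^2\tilde\gamma$,
\begin{equation}\label{eq:conclusion}
  \E\fro{\Delta}^2\le\gamma T^{-1}\qquad\text{and}\qquad\E\Delta=0.
\end{equation}
Thus $\E\hat K_T=\E K_{\mu_T}$ whenever either side is defined.
\end{proposition}

\begin{proof}
Let $Z(x,y)=[\bpsi(y)-\Koop\bpsi(x)]\bpsi(x)^\intercal$. For a fixed state $x$, the matrix $Z(x,X_t^x)$ has mean zero by the definition of $\Koop$, and mean squared norm $v(x)$ by~\eqref{eq:v}. So, for a fixed matrix $C$, expanding the square gives
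\begin{equation}\label{eq:step}
  \E_W\fro{C+Z(x,X_t^x)}^2=\fro{C}^2+v(x).
\end{equation}
Put $S_0=TB$ and $S_k=S_{k-1}+Z(x_k,y_k)$, so that $S_T=T(B+\Delta)$. The data preceding $y_k$ determine both $S_{k-1}$ and $x_k$. By~\eqref{eq:S}, we may therefore integrate out $y_k$ using~\eqref{eq:step}, which gives
\begin{equation}\label{eq:recursion}
  \E\fro{S_k}^2=\E\fro{S_{k-1}}^2+\E\,v(x_k).
\end{equation}
The integrand is non-negative, so this requires no moment condition. Iterating~\eqref{eq:recursion} proves~\eqref{eq:identity}.

Assumption~\ref{ass} gives $\E\,v(x_k)\le\gamma$, so the case $B=0$ is the bound in~\eqref{eq:conclusion}. In particular $\Delta$ is square integrable. The right side of~\eqref{eq:identity} has no term linear in $B$, while the linear term on the left is $2\langle B,\E\Delta\rangle$. Hence $\E\Delta=0$.
\end{proof}

The bound for the EDMD matrix follows as in~\cite{rtk}.

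\begin{corollary}\label{cor}
Let~\eqref{eq:S} and Assumption~\ref{ass} hold, and suppose that $M_{\mu_T}$ is almost surely invertible with $\E\fro{M_{\mu_T}^{-1}}^2\le\tilde M$. Then
\begin{equation}
  \E\fro{A_{\mu_T}-\hat A_T}\le\sqrt{\gamma\tilde M/T}.
\end{equation}
\end{corollary}

\begin{proof}
By~\eqref{eq:A}, submultiplicativity of the norm, and the Cauchy--Schwarz inequality,
\[
  \E\fro{A_{\mu_T}-\hat A_T}
  =\E\fro{\Delta M_{\mu_T}^{-1}}
  \le\bigl(\E\fro{\Delta}^2\bigr)^{1/2}\bigl(\E\fro{M_{\mu_T}^{-1}}^2\bigr)^{1/2}
  \le\sqrt{\gamma\tilde M/T}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:iff}
By~\eqref{eq:identity}, the bound $\E\fro{\Delta}^2\le\gamma T^{-1}$ holds \emph{if and only if} $T^{-1}\sum_{k=1}^T\E\,v(x_k)\le\gamma$. The proofs of $\E\Delta=0$ and of Corollary~\ref{cor} need nothing more from Assumption~\ref{ass}. Hence the argument covers every version of the assumption under which the mean-square bound is true. For example, suppose that on a trajectory the assumption is imposed only for $k\ge2$. Then one may take $\gamma=\max\{v(x_1),N^2\tilde\gamma\}$, and finiteness of $v(x_1)$ is necessary.
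\end{remark}

\begin{remark}
The statement $\E\hat K_T=\E K_{\mu_T}$ presupposes that the means exist. They do when the basis is bounded. They also exist for independent sampling when $\psi_i,\Koop\psi_i\in L^2(\mu)$, as is assumed in~\cite{rtk}, because $K_{\mu_T}$ is then integrable by the Cauchy--Schwarz inequality.
\end{remark}

\section{Examples}\label{sec:examples}

The remaining sections play no part in the proof. Here we take $N=1$ and the Ornstein--Uhlenbeck process $\dd X_t=-X_t\,\dd t+\sqrt2\,\dd W_t$, with $t=\frac12\log2$. Then $X_t^x\sim\mathcal{N}(x/\sqrt2,\,1/2)$, and the trajectory started at $x_1=0$ has $x_k\sim\mathcal{N}(0,\,1-2^{1-k})$.

\subsection{A linear basis function}

For $\psi(x)=x$ we have $v(x)=x^2/2$. With independent standard normal inputs, Assumption~\ref{ass} holds with $\tilde\gamma=1/2$, and~\eqref{eq:identity} gives $\E\Delta^2=1/(2T)$. The bound in~\eqref{eq:conclusion} is therefore attained. On the trajectory started at zero, the same identity gives $\E\Delta^2=(T-2+2^{1-T})/(2T^2)$.

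\subsection{A rapidly growing basis function}

The trajectory hypothesis in~\cite[Eq.~(21)]{rtk} does not say explicitly that its variance is conditional on the current state. We show that it has to be. For $Y\sim\mathcal{N}(m,s^2)$ and $2cs^2<1$,
\[
  \E\,e^{cY^2}=(1-2cs^2)^{-1/2}\exp\Bigl(\frac{cm^2}{1-2cs^2}\Bigr).
\]
Take $\psi(x)=e^{x^2/5}$ and the trajectory started at zero. Then $\E\,\psi(x_k)^2\le\sqrt5$ for all $k$. The unconditional quantity $\E[\psi(x_k)^2]\Var[\psi(x_{k+1})]$ is therefore at most $5$. However,
\[
  v(x)=e^{2x^2/5}\Bigl(\sqrt{5/3}\,e^{x^2/3}-\tfrac54e^{x^2/4}\Bigr)
  \ge\Bigl(\sqrt{5/3}-\tfrac54\Bigr)e^{11x^2/15},
\]
and the last prefactor is positive. The density of $x_3$ is proportional to $e^{-10x^2/15}$, so $\E\,v(x_3)=\infty$. By~\eqref{eq:identity}, $\E\Delta^2=\infty$ for every $T\ge3$.

\section{Variations of the argument}\label{sec:variations}

\subsection{Adaptive sampling}

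The proof uses the data only through~\eqref{eq:S}. Each input may therefore be chosen in the light of all earlier observations, for instance by restarting a trajectory in a poorly explored region. The SDE may also be replaced by any Markov kernel on any measurable state space.

\subsection{Mean-square error of the EDMD matrix}

For independent sampling we can first condition on all the inputs. This preserves~\eqref{eq:S} and makes $M_{\mu_T}$ constant. Assuming that $M_{\mu_T}$ is invertible, repeat~\eqref{eq:step} and~\eqref{eq:recursion} with $Z(x,y)M_{\mu_T}^{-1}$ in place of $Z(x,y)$. The result is the classical fixed-design least squares formula
\[
  \E\bigl[\fro{\hat A_T-A_{\mu_T}}^2\bigm|x_1,\dots,x_T\bigr]
  =\frac1{T^2}\sum_{k=1}^T\lVert M_{\mu_T}^{-1}\bpsi(x_k)\rVert_2^2\sum_{i=1}^N\sigma_i^2(x_k).
\]
Now $\sum_k\lVert M_{\mu_T}^{-1}\bpsi(x_k)\rVert_2^2=T\operatorname{tr}M_{\mu_T}^{-1}\le T\sqrt N\fro{M_{\mu_T}^{-1}}$. If $\sum_i\sigma_i^2\le s^2$ on $\mathcal{M}$, and $\tilde M$ is as in Corollary~\ref{cor}, it follows that
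\[
  \E\fro{\hat A_T-A_{\mu_T}}^2\le s^2\sqrt{N\tilde M}\;T^{-1}.
\]
This argument does not apply to a trajectory, where the inputs determine all but the last of the outputs.

\section{Discussion and Conclusion}\label{sec:discussion}

The proof in~\cite{rtk} makes three conditioning computations: one for the bias, one for the covariances between distinct samples, and one for the diagonal terms. The martingale formulation abbreviates these, but it still centres the increments, checks that they are square integrable, and then proves or quotes their orthogonality. In Proposition~\ref{prop} the single recursion~\eqref{eq:recursion} does all of this work. The square is expanded only in~\eqref{eq:step}, where $C$ and $x$ are deterministic, and the bias is read off from the dependence on $B$.

The recursion also removes a delicate point. For a pair of indices $l<k$, the covariance computation in~\cite[Eq.~(32)]{rtk} integrates out the earlier output $y_l$ while holding the later sample fixed. On a trajectory the later sample depends on $y_l$, so the roles of the indices must be exchanged. Our proof contains no pairs of indices.

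We should be plain about the size of the improvement. The cancellation in~\eqref{eq:step} is the same one that makes martingale increments orthogonal, and a reader who takes that theorem for granted already has a short proof. What we offer is a reduction in steps and prerequisites, with every step written out, and not a different mechanism. As in~\cite{rtk}, the bound on the inverse mass matrix remains a hypothesis, to be checked for each choice of basis and sampling scheme.

\begin{thebibliography}{99}

\bibitem{bibby}
B.~M. Bibby and M.~S{\o}rensen, \emph{Martingale estimation functions for discretely observed diffusion processes}, Bernoulli, 1 (1995), pp.~17--39.

\bibitem{colbrook}
M.~J. Colbrook, Q.~Li, R.~V. Raut, and A.~Townsend, \emph{Beyond expectations: residual dynamic mode decomposition and variance for stochastic dynamical systems}, arXiv:2308.10697, 2023.

\bibitem{kachaiev}
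O.~Kachaiev, S.~Villa, and L.~Rosasco, \emph{Learning ergodic dynamical systems from a finite trajectory}, arXiv:2607.22399, 2026.

\bibitem{koopman}
B.~O. Koopman, \emph{Hamiltonian systems and transformation in Hilbert space}, Proc. Natl. Acad. Sci. USA, 17 (1931), pp.~315--318.

\bibitem{korda}
M.~Korda and I.~Mezi\'c, \emph{On convergence of extended dynamic mode decomposition to the Koopman operator}, J. Nonlinear Sci., 28 (2018), pp.~687--710.

\bibitem{nuske}
F.~N\"uske, S.~Peitz, F.~Philipp, M.~Schaller, and K.~Worthmann, \emph{Finite-data error bounds for Koopman-based prediction and control}, arXiv:2108.07102, 2021.

\bibitem{philipp}
F.~M. Philipp, M.~Schaller, S.~Boshoff, S.~Peitz, F.~N\"uske, and K.~Worthmann, \emph{Variance representations and convergence rates for data-driven approximations of Koopman operators}, arXiv:2402.02494, 2024.

\bibitem{pinelis}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab., 22 (1994), pp.~1679--1706.

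\bibitem{rtk}
A.~N. Riseth and J.~P. Taylor-King, \emph{Operator fitting for parameter estimation of stochastic differential equations}, arXiv:1709.05153, 2017.

\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}, Cambridge University Press, 1991.

\bibitem{wkr}
M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley, \emph{A data-driven approximation of the Koopman operator: extending dynamic mode decomposition}, J. Nonlinear Sci., 25 (2015), pp.~1307--1346.

\bibitem{zk}
P.~Zorin-Kranich, \emph{Lecture notes on martingale inequalities}, arXiv:2404.17197, 2024.

\end{thebibliography}

\end{document}
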